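# The recovery threshold for nonnegative functions sampled on a simple quasicrystal

Claude

*Autonomous unpublished manuscript*

**Abstract**

B. Matei and Y. Meyer proved that a nonnegative function on the torus whose closed support has measure less than $\alpha$ is recovered by $L^1$ minimization from its Fourier coefficients on a symmetric simple quasicrystal of density $2\alpha$. We show that recovery is governed by a quantity $\nu$, which lies between one half and the whole of the measure of the set where the function is positive. Recovery succeeds if $\nu<\alpha$ and fails if $\nu>\alpha$. Among nonnegative functions it is stable in every $L^p$ when the closed support satisfies $\nu<\alpha$. We also settle the limiting case left open by Matei and Meyer: two different nonnegative $L^2$ functions whose closed supports have measure exactly $\alpha$ can have the same samples.

## 1. Introduction

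A finite model explains what we are looking for. A nonnegative signal on $\mathbb Z/N\mathbb Z$ with $q$ nonzero entries is determined, among nonnegative signals, by its Fourier coefficients of order $|k|\le q$ (see [5]). However, two adjacent entries cost no more than one. Indeed a trigonometric polynomial of degree one can vanish at two adjacent points of the grid and be positive at all the others. This is the mechanism behind Gale's evenness condition [7]. We shall see that the same way of counting gives the threshold for recovery on the torus.

Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, $d\ge1$, and let $\hat F(k)$, $k\in\mathbb Z^d$, be the Fourier coefficients of $F\in L^1(\mathbb T^d)$. Throughout the paper $0<\alpha<1/2$, and $\gamma\in\mathbb R^d$ is such that $1,\gamma_1,\dots,\gamma_d$ are linearly independent over $\mathbb Q$. The sampling set is

$$(1.1)\qquad \Lambda_\alpha=\{k\in\mathbb Z^d;\ \operatorname{dist}(k\cdot\gamma,\mathbb Z)\le\alpha\}.$$

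Its density is $2\alpha$. Given $F\ge0$, consider the problem

$$(1.2)\qquad \inf\{\|u\|_1;\ u\in L^1(\mathbb T^d),\ \hat u=\hat F\text{ on }\Lambda_\alpha\}.$$

Since $0\in\Lambda_\alpha$, every competitor satisfies $\|u\|_1\ge\int u=\|F\|_1$, with equality exactly when $u\ge0$. Thus $F$ is the only minimizer if and only if it is the only nonnegative competitor. We then say that $F$ is *recovered*.

Let $M_\beta$ be the set of $L^2$ functions whose closed support has measure at most $\beta$. The main theorem of Matei and Meyer [13, Theorem 1.1], written there for $\gamma=(\sqrt2,\sqrt3)$, concerns $\beta<\alpha$. It states that sampling on $\Lambda_\alpha$ is injective on $M_\beta$ and that every nonnegative $F\in M_\beta$ is recovered. They showed that this fails for $\beta>\alpha$ and left the case $\beta=\alpha$ open.

We replace the measure of the closed support by the following quantity.

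**Definition 1.1.** *For a measurable set $E\subset\mathbb T^d$ we put*

$$\nu(E)=\sup\{|A|;\ A\subset E\text{ measurable},\ A\cap(A+\gamma)=\emptyset\}.$$

**Theorem 1.1.** *Let $F\in L^1(\mathbb T^d)$ be nonnegative and let $E=\{F>0\}$.*

*(a) If $\nu(E)<\alpha$, then $F$ is recovered.*

*(b) If $\nu(E)>\alpha$, then $F$ is not recovered.*

The set $E$ is only measurable and may be dense. We shall check that

$$(1.3)\qquad \tfrac12|E|\le\nu(E)\le|E|-\tfrac12|E\cap(E+\gamma)|.$$

Hence (a) contains the recovery theorem of [13]. It also allows supports almost twice as large. For instance, if $b<2\alpha$ and $k\ne0$ satisfies $\operatorname{dist}(k\cdot\gamma,\mathbb Z)<2\alpha-b$, it applies to the set $\{x;\ k\cdot x\in[0,b]+\mathbb Z\}$, which has measure $b$. Likewise, any given $F\ge0$ with $|E|<2\alpha$ is recovered when $\gamma$ is close enough to $0$. No $F\ge0$ with $|E|>2\alpha$ is ever recovered.

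Stability was proved in [13] for errors in $L^\infty$, and the $L^2$ estimate was left open. It holds under our weaker hypothesis.

**Theorem 1.2.** *Let $K\subset\mathbb T^d$ be compact with $\nu(K)<\alpha$. There is a constant $C=C(K,\alpha,\gamma)$ with the following property. Let $F,u\in L^1$ be nonnegative, let $F$ vanish outside $K$, and let $\hat u=\hat F+\hat R$ on $\Lambda_\alpha$, where $R\in L^p$ and $1\le p\le\infty$. Then $\|u-F\|_p\le C\|R\|_p$. In particular*

$$\|u-F\|_2\le C\Big(\sum_{k\in\Lambda_\alpha}|\hat u(k)-\hat F(k)|^2\Big)^{1/2}.$$

Our third result settles the case $\beta=\alpha$.

**Theorem 1.3.** *Let $2\le p<\infty$. There exist nonnegative $F,G\in L^p(\mathbb T^d)$ such that $FG=0$, $\hat F=\hat G$ on $\Lambda_\alpha$, and each of the two closed supports has measure exactly $\alpha$ and a boundary of measure zero.*

Thus all three assertions of [13, Theorem 1.1] fail at $\beta=\alpha$, for every $\alpha$ and $\gamma$, and the strict inequality in Theorem 1.1(a) is needed. It also follows that the exponentials with frequencies in $\Lambda_\alpha$ are incomplete in $L^2(K)$ for some compact set $K$ of measure $2\alpha$. We do not classify the individual functions for which $\nu(E)=\alpha$.

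Let us describe the closest earlier work. Bertolini, Florit-Simon, Liehr and Taylor [2] recently proved that simple quasicrystals are sets of uniqueness for $L^1$ functions carried by any measurable set of measure less than the density. This removes compactness from the injectivity statement of [13]. It does not cover the limiting case, nor competitors with unrestricted support as in (1.2). At the critical density, Kozma and Lev [10] and Grepstad and Lev [8] studied when the exponentials form a Riesz basis. Special classes of measures are treated in [12] and [1].

As in [13], we restrict functions to the orbits $x+\mathbb Z\gamma$. The problem then becomes one about sign changes of sequences with a spectral gap. On the line, the lower bound for the density of sign changes was conjectured by Logan and proved by Eremenko and Novikov [6]. Mitkovski and Poltoratski [14] obtained a sharp form with a converse. Theorem 3.1 below is an ergodic counterpart of these results, and its first half could be deduced from [6]. We give a direct proof which avoids Beurling–Malliavin theory.

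Section 2 contains three lemmas. Theorems 1.1, 1.2 and 1.3 are proved in Sections 3, 4 and 5. The method also gives the threshold for black and white images, where the area of the image plays no role (Corollary 3.1). A finite analogue of that result can be found in [11].

## 2. Orbits and entire functions

We denote by $\mathcal N_\alpha$ the space of $h\in L^1(\mathbb T^d)$ such that $\hat h=0$ on $\Lambda_\alpha$. For $D\subset\mathbb T^d$ we put $D_x=\{n\in\mathbb Z;\ x+n\gamma\in D\}$.

Let $\mathcal S_\lambda$ be the space of Schwartz functions $g$ on $\mathbb R$ whose Fourier transform $\hat g(\xi)=\int g(t)e^{-2\pi it\xi}dt$ is supported in $[-\lambda,\lambda]$. By the Paley–Wiener theorem, these are the entire functions satisfying $|g(z)|\le C_m(1+|z|)^{-m}e^{2\pi\lambda|\Im z|}$ for every $m$.

**Lemma 2.1.** *If $h\in\mathcal N_\alpha$, then for almost every $x$ we have, simultaneously for all $g\in\mathcal S_\alpha$,*

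$$(2.1)\qquad \sum_{n\in\mathbb Z}g(n)h(x+n\gamma)=0.$$

*Conversely, let $h\in L^1$ and $\alpha<\lambda<1/2$. If (2.1) holds almost everywhere for each $g\in\mathcal S_\lambda$, then $h\in\mathcal N_\alpha$.*

Indeed Poisson's formula reads

$$(2.2)\qquad \sum_n g(n)e^{2\pi in\xi}=\sum_m\hat g(m-\xi).$$

The $k$-th Fourier coefficient of the sum in (2.1) is therefore $\hat h(k)\sum_m\hat g(m-k\cdot\gamma)$. This proves (2.1) almost everywhere for each fixed $g\in\mathcal S_\alpha$. One null set serves for all $g$, because $\sum|h(x+n\gamma)|/(1+n^2)$ is finite almost everywhere and $\mathcal S_\alpha$ is separable for the norm $\sup_n(1+n^2)|g(n)|$. For the converse, take $\hat g=1$ on $[-\alpha,\alpha]$.

The next lemma gives both halves of Theorem 1.1.

**Lemma 2.2.** *Let $D\subset\mathbb T^d$ be measurable with $0<|D|<2\lambda<1$. For almost every $x$ there is a nonzero real $g\in\mathcal S_\lambda$ whose real zeros of odd order are exactly the points of $D_x$.*

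We begin with the classical dimension argument of Murray and von Neumann. For almost every $x$, the set $D_x$ is unbounded in both directions. Taking every other point splits it into two classes. Choose $x$ uniformly, and let $Z$ be one of the two classes, selected by a fair coin. The law of $Z$ is translation invariant and $\mathbb P(0\in Z)=|D|/2$.

Fix $\tau$ with $|D|/2<\tau<\lambda$. On $\ell^2(\mathbb Z)$, let $P$ be multiplication by $\mathbf 1_Z$ and let $Q$ be the orthogonal projection onto the sequences with spectrum in $[-\tau/2,\tau/2]$. Let $V$ be the partial isometry in the polar decomposition of $PQ$. It is the strong limit of $PQ(QPQ+\delta)^{-1/2}$ as $\delta\to0$. Its matrix is thus a measurable function of $Z$, and translation invariance gives $\mathbb E|V_{n,0}|^2=\mathbb E|V_{0,-n}|^2$. Summing over $n$, we obtain

$$\mathbb E(V^*V)_{0,0}=\mathbb E(VV^*)_{0,0}\le\mathbb EP_{0,0}=|D|/2<\tau=Q_{0,0}.$$

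Hence $V^*V\ne Q$ with positive probability. In that event $P$ annihilates a nonzero vector in the range of $Q$. The set of $x$ for which this happens for one of the two classes is invariant under translation by $\gamma$, so it has full measure. For such $x$ we have a nonzero entire function $f$ which vanishes on one class $Z$ and satisfies $|f(z)|\le Ce^{\pi\tau|\Im z|}$.

Let $W$ be the union of the intervals joining each point of $Z$ to the next point of $D_x$, and put

$$m(z)=\exp\int_W\Big(\frac1{t-z}-\frac t{1+t^2}\Big)dt.$$

An interval $(a,b)$ contributes a positive multiple of $(b-z)/(a-z)$. So $m$ is meromorphic and real on $\mathbb R$, with simple poles on $Z$, simple zeros on $D_x\setminus Z$, and no other zeros or poles. Its argument lies in $(0,\pi)$ when $\Im z>0$, and the Herglotz representation gives $|m(z)|\le C(1+|z|^2)/|\Im z|$.

The function $g_0(z)=f(z)\overline{f(\bar z)}m(z)$ is entire and real on $\mathbb R$, and it has the required zeros of odd order. Moreover

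$$|g_0(z)|\le C(1+|z|^2)e^{2\pi\tau|\Im z|}.$$

For $|\Im z|\le1$ this follows by averaging the subharmonic function $|g_0|^{1/2}$ over unit discs. Multiplying $g_0$ by a nonzero nonnegative function of $\mathcal S_{\lambda-\tau}$ proves Lemma 2.2.

When the counting function of the zeros has a bounded remainder, the usual canonical product gives more precise information.

**Lemma 2.3.** *Let $N:\mathbb R\to\mathbb Z$ be nondecreasing and right continuous, with jumps only at integers. Let $\chi(t)=\lambda t+c$ with $\lambda>0$ and $c$ real. Assume that $\psi=N-2\chi$ satisfies $|\psi|\le M$. Then*

$$(2.3)\qquad B(z)=\exp\Big(\int\psi(t)\Big(\frac1{z-t}+\frac t{1+t^2}\Big)dt-2\pi i\chi(z)\Big),\qquad\Im z>0,$$

*extends to an entire function which is real on $\mathbb R$. Its zeros are the jumps of $N$, counted with multiplicity, and its sign elsewhere on $\mathbb R$ is $(-1)^N$. Furthermore*

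$$(2.4)\qquad \big|\log|B(z)|-2\pi\lambda|\Im z|\big|\le C_M\log(2+|z|)\quad\text{if }\operatorname{dist}(z,\mathbb Z)\ge1/2.$$

*If the zeros are simple, then $\sum_{B(n)=0}g(n)/B'(n)=0$ for every $g\in\mathcal S_\lambda$.*

To see this, call the integral $\Psi(z)$. Between integers $\psi$ is affine, so $\Psi$ continues analytically across the axis, where $\Im\Psi=-\pi\psi$. Near a jump of size $\mu$ at $n$, the function $\Psi(z)-\mu\log(z-n)$ continues analytically. Thus $B$ has argument $-\pi N$ on the axis, and reflection gives the first assertions.

For (2.4), the part of the integral where $|t-\Re z|>1/4$ is $O(M\log(2+|z|))$ by absolute values. The remaining part is $O(M)$, because either $\Im z\ge1/4$ or $\psi$ is affine on that interval. The last assertion follows from (2.4) by integrating $g/B$ over the squares with vertices $(l+\frac12)(\pm1\pm i)$ and letting $l\to\infty$. Note also that the upper bound for $|B|$ in (2.4) holds everywhere, by the maximum principle.

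## 3. A proof of Theorem 1.1

We first compute $\nu$. If $|E|<1$, then for almost every $x$ the set $E_x$ splits into finite maximal intervals of integers, which we call runs. Let $A_E$ be the set of points of $E$ which occupy an odd position in their run. Then $A_E$ is disjoint from $A_E+\gamma$, and it takes $\lceil l/2\rceil$ points from a run of length $l$. No set allowed in Definition 1.1 can take more. The ergodic theorem gives

$$(3.1)\qquad \nu(E)=|A_E|\ge|E|/2.$$

The lower bound extends to $|E|=1$ by monotonicity. The upper bound in (1.3) holds because $A$ and $A+\gamma$ are disjoint subsets of $E\cup(E+\gamma)$.

For a real measurable $h$, let $D(h)$ be the set of $x$ such that $h(x)\ne0$ and the first nonzero term of $h(x+\gamma),h(x+2\gamma),\dots$ exists and has the sign opposite to $h(x)$. Put $D^\pm(h)=D(h)\cap\{\pm h>0\}$. An orbit visits $D^+(h)$ and $D^-(h)$ alternately, so these sets have equal measure. Clearly $D^-(h)$ is disjoint from $D^-(h)+\gamma$.

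**Theorem 3.1.** *(a) Every nonzero real $h\in\mathcal N_\alpha$ satisfies $|D^-(h)|\ge\alpha$.*

*(b) Let $A^+$ and $A^-$ be disjoint measurable sets which almost every orbit visits alternately, with $|A^+|=|A^-|>\alpha$. Then there is a nonzero bounded $h\in\mathcal N_\alpha$ such that $h\ge0$ on $A^+$, $h\le0$ on $A^-$, and $h=0$ elsewhere.*

Let us deduce Theorem 1.1 first. If $u\ne F$ is a nonnegative competitor, then $h=u-F$ belongs to $\mathcal N_\alpha$ and $D^-(h)\subset E$. Hence $\nu(E)\ge\alpha$.

Conversely, let $\nu(E)>\alpha$. There are $\delta>0$ and a set $A\subset\{F\ge\delta\}$, disjoint from $A+\gamma$, with $|A|>\alpha$. Apply (b) with $A^-=A$ and $A^+=A+\gamma$. Then $F+\delta h/\|h\|_\infty$ is a second nonnegative competitor.

We turn to the proof of Theorem 3.1(a). Put $D=D(h)$. Since $\hat h(0)=0$, the function $h$ takes both signs, and $|D|>0$ by ergodicity. Suppose that $|D|<2\alpha$. Choose $x$ with $h(x)\ne0$ at which Lemmas 2.1 and 2.2 apply, with $\lambda=\alpha$, and let $g$ be given by Lemma 2.2. After dividing by an even power of $t+1/2$, we may assume $g(-1/2)\ne0$.

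The function $g(t-1/2)$ changes sign exactly on $D_x+1/2$. This set has one point between two consecutive nonzero terms of $h(x+n\gamma)$ if their signs differ, and none otherwise. So all nonzero products $g(n-1/2)h(x+n\gamma)$ have the same sign. The product with $n=0$ is nonzero, which contradicts (2.1).

To prove (b), we may assume that $A^\pm$ are Borel sets. Let $D$ be the complement of $A^+\cup A^-$. We have $|D|>0$, for otherwise $A^+$ would be a set of measure $1/2$ invariant under the ergodic translation by $2\gamma$. Choose $\lambda$ with $|D|<2\lambda<1-2\alpha$, take $g$ from Lemma 2.2, and put $a_n=(-1)^ng(n)$. By (2.2), this sequence is not zero and

$$(3.2)\qquad \sum_na_ne^{2\pi in\xi}=0,\qquad|\xi|\le\alpha.$$

It vanishes on $D_x$. If $n<n'$ are consecutive points of $\mathbb Z\setminus D_x$, then $g$ changes sign $n'-n-1$ times between them. After multiplication by a nonzero real constant, we therefore have

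$$(3.3)\qquad |a_n|\le\frac1{1+n^2},\qquad \pm a_n\ge0\ \text{ on }A^\pm_x,\qquad a_n=0\ \text{ on }D_x.$$

The pairs $(x,a)$ with $a\ne0$ which satisfy (3.2) and (3.3) form a Borel subset of $\mathbb T^d\times\ell^1$. By the Jankov–von Neumann theorem [9, Theorem 18.1], a Borel subset of a product of Polish spaces has a universally measurable section over its projection. We may thus choose $a=a(x)$ measurably for almost every $x$. Put

$$h(x)=\sum_na_n(x-n\gamma).$$

By (3.3), $h$ is bounded and has the required signs. There is no cancellation in the sum, so $h\ne0$. Finally, (3.2) gives for $k\in\Lambda_\alpha$

$$\hat h(k)=\int e^{-2\pi ik\cdot x}\sum_na_n(x)e^{-2\pi ink\cdot\gamma}\,dx=0.$$

This completes the proof.

**Corollary 3.1.** *Let $E$ be measurable. If $|E\setminus(E+\gamma)|<\alpha$, then $\mathbf 1_E$ is the only function $0\le u\le1$ with $\hat u=\widehat{\mathbf 1_E}$ on $\Lambda_\alpha$. If $|E\setminus(E+\gamma)|>\alpha$, it is not the only one.*

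Indeed, if $h=u-\mathbf 1_E$, then $D^-(h)\subset E$ and each run of $E$ contains at most one point of $D^-(h)$. So $|D^-(h)|\le|E\setminus(E+\gamma)|$, and (a) applies. For the converse use (b) with $A^-=E\setminus(E+\gamma)$ and $A^+=(E+\gamma)\setminus E$.

## 4. $L^p$ estimates

We now prove Theorem 1.2. Since $\nu(K')\le\nu(K)+|K'\setminus K|$, we may enlarge $K$ and assume that it is a finite union of closed cubes. It is not the whole torus, because $\nu(\mathbb T^d)=1/2$. By minimality of the translation, its runs have bounded length. Hence $A_K$ is a finite Boolean combination of translates of $K$, and its boundary has measure zero.

Fix $\lambda$ with $|A_K|<\lambda<\alpha$. Equidistribution is uniform in the starting point, so

$$\#((A_K)_x\cap J)\le\lambda|J|+C$$

for all $x$ and all intervals $J$. Put $h=u-F$ and $D=D(h)$. The set $D^-(h)$ lies in $K$ and takes no more points than $A_K$ from each run. Consequently, for almost every $x$,

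$$(4.1)\qquad \#(D_x\cap J)\le2\lambda|J|+M,$$

where $M$ depends only on $K,\lambda,\gamma$.

We add jumps of size two to the counting function of $D_x$. Put $N(0)=0$ and, for $n\ge1$,

$$N(n)-N(n-1)=\mathbf 1_{D_x}(n)+2\cdot\mathbf 1_{\{N(n-1)<2\lambda(n-1)\}}.$$

By induction $N(n)-2\lambda n\ge-1$. This difference is at most $3$ just after an added jump, so by (4.1) it never exceeds $M+3$. We proceed symmetrically to the left of $0$ and put $N(t)=N(\lfloor t\rfloor)$. Then $N(t)-2\lambda t$ is bounded in terms of $M$, and the odd jumps of $N$ occur exactly on $D_x$.

Let $B$ be given by Lemma 2.3. Fix a nonnegative $\phi\in\mathcal S_{\alpha-\lambda}$ with $\phi(0)=1$, and put

$$g(t)=\phi(t)\,B(t-1/2)/B(-1/2).$$

Then $g\in\mathcal S_\alpha$ and $g(0)=1$. By (2.4), $|g(n)|\le C/(1+n^2)$ with $C$ independent of $x$, $u$ and $F$. As in Section 3, the nonzero products $g(n)h(x+n\gamma)$ all have the same sign. Lemma 2.1, applied to $h-R$, gives almost everywhere

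$$|h(x)|\le\Big|\sum_ng(n)h(x+n\gamma)\Big|=\Big|\sum_ng(n)R(x+n\gamma)\Big|\le C\sum_n\frac{|R(x+n\gamma)|}{1+n^2}.$$

Taking $L^p$ norms proves the first assertion. For the second, if the right-hand side is finite, let $R$ have the Fourier coefficients of $h$ on $\Lambda_\alpha$ and zero coefficients elsewhere.

## 5. A counterexample in the limiting case

We prove Theorem 1.3 by constructing $h=F-G$ as a limit of functions $h_n\in\mathcal N_\alpha$. Along an orbit, $h_n$ is a multiple of $1/B'$ on the zeros of a function $B$ from Lemma 2.3, and it vanishes elsewhere. The density of these zeros decreases to $2\alpha$.

A change of density makes the counting function drift, and this would normally move all the zeros. We absorb the drift on a small set, on which $|h_n|$ has been made very small in advance.

We write

$$Hf(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(y)}{t-y}\,dy,$$

with symmetric truncation at infinity. For periodic $f$ this is the conjugate function. We shall use repeatedly that, if $\int_Jf=0$ and $t$ lies outside the closed interval $J$, then

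$$(5.1)\qquad \Big|\int_J\frac{f(y)}{t-y}\,dy\Big|\le\frac{|J|^2\sup_J|f|}{\operatorname{dist}(t,J)^2}.$$

**The profiles.** For $j\ge1$ let $I_j=\{s;\ |s-1/2|\le2^{-j-2}\}$.

**Lemma 5.1.** *There is a smooth real $1$-periodic function $\eta_j$, supported in $I_j+\mathbb Z$ and of mean $1$, such that $|H\eta_j(s)|\le2^{-j}$ whenever $\operatorname{dist}(s,\frac12+\mathbb Z)>2^{-j-1}$.*

The conjugate function of the periodic Dirac mass $\delta$ at $1/2$ is $y(s)=\cot\pi(s-\frac12)$. For $m\ge1$, the derivative $y^{(m)}$ is $1+y^2$ times a polynomial in $y$ of degree exactly $m-1$. Approximating $-y/(1+y^2)$ by polynomials on a compact interval, we find finitely many real $a_m$ such that $|y+\sum_{m\ge1}a_my^{(m)}|\le2^{-j}$ outside $I_j+\mathbb Z$. To obtain $\eta_j$, convolve $\delta+\sum a_m\delta^{(m)}$ with a smooth probability density supported in $[-2^{-j-2},2^{-j-2}]$.

Next put

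$$v_j=\big((H\eta_j)^2+4^{-j}\big)^{1/2},\qquad\bar v_j=\int_0^1v_j,\qquad w_j=-Hv_j.$$

Then $w_j$ is smooth with mean zero, and $Hw_j=v_j-\bar v_j$. For $0\le\theta\le1$ we have

$$(5.2)\qquad v_j+\theta H\eta_j\ge0\ \text{ everywhere},\qquad v_j+\theta H\eta_j\le3\cdot2^{-j}\ \text{ if }\operatorname{dist}(s,\tfrac12+\mathbb Z)>2^{-j-1}.$$

Fix also a smooth $b_j:[0,1]\to[0,1]$, equal to $0$ to the left of $I_j$ and to $1$ to its right. We denote by $C_j$ a constant large enough for (5.7) and Lemma 5.2 below. It will depend only on $\eta_j,w_j,b_j$.

**The parameters.** The group $\Gamma=\{k\cdot\gamma+m;\ k\in\mathbb Z^d,\ m\in\mathbb Z\}$ is dense in $\mathbb R$. Put $q=8\pi p$ and $\kappa_0=1$. For $j\ge1$ choose $\kappa_j\in(0,1/36)$ so small that

$$(5.3)\qquad \exp(q2^jC_j\sqrt{\kappa_j})+6\sqrt{\kappa_j}\exp(q2^jC_j)\le2.$$

Take $L_0$ large in terms of $\alpha$ and $q$, with $1/L_0\in\Gamma$. Then choose successively $L_j$, with $1/L_j\in\Gamma$, such that

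$$(5.4)\qquad \frac{C_j}{L_j}\le\frac{\kappa_{j-1}}{2L_{j-1}},\qquad L_j\ge2^{j+3}(j+L_0+\dots+L_{j-1}).$$

Finally choose a decreasing sequence $\lambda_j\in\Gamma\cap(\alpha,1/2)$, $j\ge1$, with $\lambda_j-\alpha\le\kappa_j/(2L_j)$.

Let $x$ be uniform on $\mathbb T^d$, and let $c=(c_j)_{j\ge-1}$ be a sequence of uniform variables on $[0,1]$, all these variables being independent. Probabilities refer to the pair $(x,c)$. For $\lambda=k\cdot\gamma+m\in\Gamma$ put $\ell_\lambda(t)=k\cdot x+\lambda t$, using a lift of $x$ to $\mathbb R^d$. Define

$$s_j(t)=\ell_{1/L_j}(t)\quad(j\ge0),\qquad\chi_j(t)=\ell_{\lambda_j}(t)+c_j\quad(j\ge1).$$

Each $s_j(0)$ is uniform modulo $1$. For $j\ge1$, a *$j$-block* is an interval between two consecutive times at which $s_j$ is an integer. Its length is $L_j$.

**The phases.** Fix $n\ge1$. We define smooth functions $\varphi_n,\varphi_{n-1},\dots,\varphi_0$ in this order, starting from $\varphi_n=\chi_{n+1}$. Their dependence on $n$ is omitted from the notation.

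Suppose that $\varphi_j$ is known, with $j\ge1$. Given a $j$-block $J$, let $m$ and $m'$ be the integer parts of $\varphi_j-\chi_j$ at its left and right ends. Let $s\in[0,1]$ be the coordinate on $J$ given by $s_j(t)$ modulo $1$. On $J$ we set

$$(5.5)\qquad \varphi_{j-1}=\chi_j+m+(m'-m)b_j(s)+\theta_J\eta_j(s)+w_j(s),$$

where the constant $\theta_J$ is chosen so that

$$\psi_j=\varphi_{j-1}-\varphi_j$$

has mean zero on $J$. These formulas join smoothly at the ends of the blocks. We claim that

$$(5.6)\qquad |\varphi_j'-\lambda_j|\le\kappa_j/L_j\quad(1\le j\le n),\qquad|\varphi_0'-\alpha|\le1/L_0.$$

This is clear for $j=n$. If it holds for $j$, then $|m'-m|\le1$ and $|\varphi_j-\chi_j-m|\le2$ on $J$. Hence $|\theta_J|\le3$ and

$$(5.7)\qquad |\varphi_{j-1}'-\lambda_j|\le C_j/L_j.$$

The claim for $j-1$ follows from (5.4) and the choice of the $\lambda_j$. The same bounds show that $\psi_j$ and its derivative with respect to $s_j$ are bounded in terms of the profiles alone.

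**Lemma 5.2.** *Let $\theta_j$ be the fractional part of $\varphi_j(0)-\chi_j(0)$. Then*

$$(5.8)\qquad H\psi_j(0)+\bar v_j=(v_j+\theta_jH\eta_j)(s_j(0))+\rho_j,$$

*where $|\rho_j|\le C_j$. If $3\sqrt{\kappa_j}<\theta_j<1-3\sqrt{\kappa_j}$, then $|\rho_j|\le C_j\sqrt{\kappa_j}$.*

For the proof we use $s=s_j(t)$ as the variable. This does not affect $H$, and the blocks become unit intervals. Put $s^*=s_j(0)$ and

$$\Delta=\psi_j-w_j-\theta_j(\eta_j-1).$$

Then $\rho_j=H\Delta(s^*)$. The function $\Delta$ has mean zero on each block, and $\Delta,\Delta'$ are bounded in terms of the profiles. The blocks within distance $1$ of $s^*$ together contribute at most an absolute constant times the supremum of $|\Delta|+|\Delta'|$ on them. The other blocks are summed by (5.1). This gives the first bound.

Now let $\vartheta=\varphi_j-\chi_j$. On the blocks which meet $\{|s-s^*|\le\kappa_j^{-1/2}\}$, we have $|\vartheta-\vartheta(s^*)|\le2\sqrt{\kappa_j}$ by (5.6). Under the hypothesis on $\theta_j$, it follows that $m=m'=\lfloor\vartheta(s^*)\rfloor$ and $|\theta_J-\theta_j|\le2\sqrt{\kappa_j}$ on these blocks. There

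$$\Delta=(\theta_J-\theta_j)\eta_j-(\vartheta-\vartheta(s^*)),$$

so $\Delta$ and $\Delta'$ are $O(\sqrt{\kappa_j})$. By (5.1), the remaining blocks also contribute $O(\sqrt{\kappa_j})$. All these constants depend only on the profiles, which proves the lemma.

The function $\varphi_j$ depends only on $x$ and $c_{j+1},\dots,c_{n+1}$. Hence $\theta_j$ is uniform on $[0,1)$, and (5.3) gives $\mathbb E\exp(q2^j|\rho_j|)\le2$. By the inequalities of Jensen and Hölder we have, uniformly in $n$,

$$(5.9)\qquad \mathbb E|\rho_j|\le2^{-j},\qquad\mathbb E\exp\Big(q\sum_{j=1}^n|\rho_j|\Big)\le2.$$

**The zeros.** We now approximate $2\varphi_0$ by the counting function of a set $\Sigma\subset\mathbb Z$. Mark each $\tau\in\frac12+\mathbb Z$ such that $s_0$ takes an integer value on $(\tau-1,\tau]$. A *$0$-block* is an interval $J=[\tau,\tau']$ between consecutive marks. Its length $l$ is an integer with $|l-L_0|\le1$. Put

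$$m=\lfloor2\varphi_0(\tau)+c_0\rfloor,\qquad\mu=\lfloor2\varphi_0(\tau')+c_0\rfloor-m,\qquad X_J=\int_J(2\varphi_0-m)\,dt-\frac{\mu^2}2.$$

By (5.6) we have, with absolute constants,

$$\mu=2\alpha l+O(1),\qquad X_J=\alpha(1-2\alpha)l^2+O(l),\qquad\mu(l-\mu)=2\alpha(1-2\alpha)l^2+O(l).$$

For large $L_0$, therefore, $0<\mu<l$ and $0\le\lfloor X_J+c_{-1}\rfloor\le\mu(l-\mu)$.

As $S$ runs over the subsets of $J\cap\mathbb Z$ with $\mu$ elements, the quantity $\sum_{\sigma\in S}(\tau'-\sigma)-\mu^2/2$ takes every integer value from $0$ to $\mu(l-\mu)$. One sees this by moving one point one step at a time. Let $\Sigma\cap J$ be the lexicographically first subset for which this value is $\lfloor X_J+c_{-1}\rfloor$, and put

$$N(t)=m+\#(\Sigma\cap(\tau,t]),\qquad t\in J.$$

These definitions agree at the marks, and $|\int_J(N-2\varphi_0)|\le1$. Let $r$ be the step function equal on each $0$-block to the mean of $N-2\varphi_0$, and let $\psi_0=N-2\varphi_0-r$. Then $|r|\le2/L_0$. The function $\psi_0$ is $O(L_0)$ and has mean zero on each $0$-block. In particular

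$$(5.10)\qquad \psi=N-2\chi_{n+1}=\psi_0+r+2\sum_{j=1}^n\psi_j$$

is bounded for each $n$.

Changing the lift of $x$, or passing from $(x+\gamma,t)$ to $(x,t+1)$, adds integers to the $s_j$ and $\chi_j$. By (5.5) it adds one and the same integer to all the $\varphi_j$, and twice that integer to $N$. Thus, for fixed $c$, each of the functions $\psi_j$, $r$, $\psi$, $\mathbf 1_\Sigma$ and $(-1)^N$ is well defined for $x\in\mathbb T^d$ and satisfies

$$(5.11)\qquad f(x+\gamma,t)=f(x,t+1).$$

It follows that

$$\pi Hr(0)=-\sum_{i\ne0}r(x+i\gamma,0)\log\frac{i+1/2}{i-1/2},$$

where the kernel is $1/i+O(|i|^{-3})$. We use the following classical facts. For $f\in L^a(\mathbb T^d)$, $2\le a<\infty$, the symmetric partial sums of $\sum_{i\ne0}f(x+i\gamma)/i$ converge almost everywhere (Cotlar [4]). The limit has $L^a$ norm at most $Ca\|f\|_a$, with $C$ absolute (M. Riesz's inequality and transference [3]).

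Hence $\|Hr(0)\|_a\le Ca/L_0$. Expanding the exponential, we obtain for large $L_0$

$$(5.12)\qquad \mathbb E\exp(q|Hr(0)|)\le2.$$

No further condition on $L_0$ will be needed.

**The functions $h_n$.** Apply Lemma 2.3 to $N$ and $\chi_{n+1}$. By (5.1), (5.10) and Cotlar's theorem, the symmetric integral $\int\psi(t)\,t(1+t^2)^{-1}dt$ converges almost surely. We may therefore delete the term $t/(1+t^2)$ from (2.3), which multiplies $B$ by a positive constant. With this normalization $B$ satisfies (5.11), and $|B|=\exp(\pi H\psi)$ on $\mathbb R\setminus\mathbb Z$.

Define

$$h_n(x,c)=\exp\Big(-2\pi\sum_{j=1}^n\bar v_j\Big)\frac1{B'(0)}\quad\text{if }0\in\Sigma,$$

and $h_n(x,c)=0$ otherwise. By (5.10) we have $h_n=\varepsilon_n\exp(-U_n)$, where

$$(5.13)\qquad \varepsilon_n=(-1)^{N(0)}\mathbf 1_\Sigma(0),\qquad U_n=\rho_0+\pi Hr(0)+2\pi\sum_{j=1}^n\big(H\psi_j(0)+\bar v_j\big),$$

and

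$$\rho_0=\lim_{t\to0}\big(\pi H\psi_0(t)-\mathbf 1_\Sigma(0)\log|t|\big).$$

On $(-\frac12,\frac12)$ the function $\psi_0$ has a bounded derivative, apart from its jump $\mathbf 1_\Sigma(0)$ at the origin. Together with (5.1), this gives $|\rho_0|\le C(L_0)$. From (5.2) and (5.8) we now obtain

$$|h_n|\le C\exp\Big(\pi|Hr(0)|+2\pi\sum_{j=1}^n|\rho_j|\Big).$$

By (5.9), (5.12) and the Cauchy–Schwarz inequality,

$$(5.14)\qquad \sup_n\mathbb E|h_n|^{2p}<\infty.$$

By (5.11), $h_n(x+i\gamma,c)$ is a fixed multiple of $1/B'(i)$ for $i\in\Sigma$, and it is zero for the other integers. Since $\lambda_{n+1}>\alpha$, Lemmas 2.3 and 2.1 show that $h_n(\cdot,c)\in\mathcal N_\alpha$ for almost every $c$. The set $\Sigma$ has density $2\lambda_{n+1}$, and $(-1)^N$ alternates on it. The ergodic theorem therefore gives

$$(5.15)\qquad |\{x;\ \varepsilon_n(x,c)=1\}|=|\{x;\ \varepsilon_n(x,c)=-1\}|=\lambda_{n+1}.$$

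It remains to let $n$ tend to infinity.

**Lemma 5.3.** *The sequence $U_n$ converges in probability to a finite limit $U$, and $\varepsilon_n$ converges almost surely to a limit $\varepsilon$. For almost every $(x,c)$, the function $\varepsilon(\cdot,c)$ is defined and constant in a neighborhood of $x$.*

Call an index $i\ge1$ *free* at $x$ if $\operatorname{dist}(s_i(0),\frac12+\mathbb Z)>2^{-i-1}$. This is an open condition on $x$, and it fails with probability $2^{-i}$. Almost surely, all large indices are free.

If $i$ is free and $n\ge i$, then (5.5) shows that

$$\varphi_{i-1}=\chi_i+w_i(s_i)+\text{an integer constant}\qquad\text{on }|t|\le2^{-i-2}L_i,$$

whatever $\varphi_i$ may be. Each subsequent step of the construction uses its input only on one block at a time. By (5.4), the restrictions of $\psi_0,\dots,\psi_{i-1}$, $r$, $\mathbf 1_\Sigma$ and $(-1)^N$ to $[-i,i]$ are therefore independent of $n\ge i$. In particular $\varepsilon_n=\varepsilon_i$ for all $n\ge i$, on the whole open set where $i$ is free.

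Together with (5.1), this shows that $\rho_0$ and each $H\psi_j(0)$, $j\ge1$, converge almost surely as $n\to\infty$. Also $r(x,0)$ converges boundedly and almost surely, so $Hr(0)$ converges in $L^2$. If all indices beyond $j_0$ are free, then (5.2) and (5.8) give

$$\sum_{j_0<j\le n}|H\psi_j(0)+\bar v_j|\le3\cdot2^{-j_0}+\sum_{j_0<j\le n}|\rho_j|.$$

The exceptional event has probability at most $2^{-j_0}$. By (5.9), the last sum has expectation at most $2^{-j_0}$. The tails in (5.13) are thus small in probability, uniformly in $n$, and $U_n$ is Cauchy in probability.

For the last assertion, it is now enough to treat $\varepsilon_n$ with $n$ fixed. The construction takes the integer parts of countably many numbers. Each of them has the form $Y\pm c_j$, where $Y$ is independent of $c_j$. Almost surely none of them is an integer, and $s_0$ is not an integer at any point of $\frac12+\mathbb Z$.

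Fix such a pair $(x,c)$ and let $x'\to x$, with nearby lifts. For $j\ge1$ the ends of the $j$-blocks move continuously. Descending induction in (5.5) shows that $\varphi_j(x',\cdot)\to\varphi_j(x,\cdot)$ locally uniformly, for $j=n,\dots,0$. Hence the $0$-block containing the origin, and its integers $m$, $\mu$ and $\lfloor X_J+c_{-1}\rfloor$, are unchanged for $x'$ near $x$. So is $\varepsilon_n$, and Lemma 5.3 is proved.

We can now finish the proof of Theorem 1.3. By Lemma 5.3 and (5.14), $h_n$ converges in $L^p(dx\,dc)$ to $h=\varepsilon\exp(-U)$. By Fubini's theorem and (5.15), we can fix $c$ with the following properties:

- $h\in L^p(\mathbb T^d)\cap\mathcal N_\alpha$, and $\operatorname{sign}h=\varepsilon$ almost everywhere;
- each of the sets $\{\varepsilon=1\}$ and $\{\varepsilon=-1\}$ has measure $\alpha$;
- $\varepsilon$ is locally constant on an open set $O$ of full measure.

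Let $F$ and $G$ be the positive and negative parts of $h$. Their closed supports meet $O$ exactly in the open sets $O\cap\{\varepsilon=1\}$ and $O\cap\{\varepsilon=-1\}$. These supports therefore have measure $\alpha$, and their boundaries lie in the null set $\mathbb T^d\setminus O$. Since $F-G\in\mathcal N_\alpha$, Theorem 1.3 follows.

This construction is related to Helson's single generator problem. When $\alpha\in\Gamma$, it appears to produce a function in the space $H^2_0$ of a linear flow which is outer on almost every orbit, whereas Tanaka [15] states that $H^2_0$ has no single generator. We have not resolved this apparent discrepancy and make no claim about that problem. The proof above does not use that theory.

Two questions remain. One is to describe the nonnegative functions which are recovered when $\nu(E)=\alpha$. The other is to decide whether the functions in Theorem 1.3 can be bounded.
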